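# Agnostic Membership Query Learning over Independent Blocks: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Karchmer (2024) showed that functions with cheap $k$-party number-on-forehead protocols under every partition are agnostically learnable with about $2^{n-n/k}$ membership queries, when the examples consist of $k$ independent blocks with arbitrary unknown distributions. We ask whether this bound is optimal, and find that the true complexity is its square root. For constant $k,d,t$, and communication cost between $\omega(\log n)$ and $o(n)$, we prove:

- Over $t\ge k\ge 3$ independent blocks, the query complexity of agnostically learning $k$-party protocols is $2^{(k-1)n/(2t)\pm o(n)}$. In the realizable case, this is also the time complexity.
- Circuits of $n^{0.99}$ polynomial threshold gates of degree $d\ge2$, and the analogous $\mathsf{SYM}^+$ circuits, are agnostically learnable over $t$ blocks in time $2^{dn/(2t)+o(n)}$. For $t=d+1$, the savings grow from $n/(d+1)$ to more than $n/2$.
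- For compression, exact learning and distribution-independent learning of $k$-party protocols, $k\ge3$, the best information-theoretic savings are $n/k\pm o(n)$.

The upper bounds rest on a Cauchy–Schwarz argument that works across a cut through a dependent block. The lower bounds use erasure codes of near-optimal rate defined by one quadratic equation.

## 1 Introduction

An *agnostic* learner [KSS94] must predict arbitrary labels almost as well as the best function in a *touchstone class*. For expressive classes, one often permits membership queries, restricts the example distribution, and asks for running time $2^{n-s(n)}$ with *savings* $s(n)$ as large as possible [ST17]. An agnostic learner with membership queries is called an *AMQ-learner*.

Karchmer [Kar24] considered the class $\Pi[k,c]$ of functions that have a $k$-party number-on-forehead (NOF) protocol of cost $c$ for *every* partition of the variables into $k$ equal parts. He paired it with *$t$-product distributions*, under which the input consists of $t$ known, independent blocks of $n/t$ bits. The distribution inside each block is arbitrary and unknown. For $t=k$, he obtained an AMQ-learner with savings about $n/k$.

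That learner uses only the partition into blocks. If no other partition were available, $2^{n-n/k}$ would be the right bound, since an arbitrary function of $k-1$ blocks has a one-bit protocol. The definition of $\Pi[k,c]$ supplies many other partitions. However, each of them cuts through a block, and the analysis needs the parties' inputs to be independent. This leads to our question:

> Do the partitions that cut through dependent blocks help the learner, and by exactly how much?

### 1.1 Our Results

**The exact exponent.** Let $\mathrm R\Pi[k,c]\supseteq\Pi[k,c]$ be the corresponding class for public-coin protocols with error $1/3$.

**Theorem 1.1.** *Fix $3\le k\le t$ and $0<\varepsilon\le1/3$, and let $\omega(\log n)\le c\le o(n)$. The number of examples and membership queries needed to learn $\Pi[k,c]$ to accuracy $\varepsilon$ over $t$-products is*
$$2^{(k-1)n/(2t)\pm o(n)}.$$
*More precisely:*

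1. *This many random examples suffice to learn $\mathrm R\Pi[k,c]$ agnostically.*
2. *This much time suffices to learn $\mathrm R\Pi[k,c]$ with membership queries in the realizable case.*
3. *This many examples and queries are necessary for $\Pi[k,c]$, even in the realizable case with a known distribution.*

At $t=k$, the bound is the square root of $2^{n-n/k}$.

**Faster AMQ-learning of circuits.** The touchstone classes of [Kar24], for degree $d$, are as follows.

- **Classes 1 and 2:** circuits with $n^{0.99}$ gates, and decision trees of depth $n^{0.99}$, whose gates or nodes are polynomial threshold functions (PTFs) of degree $d$.
- **Classes 3 and 4:** circuits with $n^{1-a}$ gates, and decision trees of depth $n^{1-a}$, whose gates or nodes are $\mathsf{SYM}^+$ functions of degree $d$ and size $2^{n^\zeta}$, for constants $0<\zeta<a$.

**Theorem 1.2.** *Fix $d\ge2$, $t\ge1$ and $\varepsilon>0$. Classes 1–4 have AMQ-learners over $t$-products that run in time $2^{dn/(2t)+o(n)}$.*

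The savings compare as follows, up to $o(n)$.

| Classes | [Kar24] | Theorem 1.2, with $t=d+1$ |
|---|---|---|
| 1, 2 | $\frac n{d+1}$, uniform distribution | $\frac n2+\frac n{2(d+1)}$, all $(d+1)$-products |
| 3, 4 | $\frac n{d+1}$, all $(d+1)$-products | $\frac n2+\frac n{2(d+1)}$, all $(d+1)$-products |

Moreover, linear savings now require only $t>d/2$ independent blocks.

### 1.2 Some Applications of Our Results

Karchmer applies his learners to compression, exact learning and distribution-independent learning. Our lower-bound construction determines how far these applications can go for protocols.

**Theorem 1.3.** *Fix $k\ge3$ and let $\omega(\log n)\le c\le o(n)$. Each of the following parameters of $\Pi[k,c]$ equals $2^{n-n/k\pm o(n)}$: its VC dimension, the largest circuit complexity of a member, and the number of membership and equivalence queries needed for exact learning.*

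Thus $n/k$ is the information-theoretically optimal amount of savings when no independence is assumed at all.

### 1.3 Our Approach

Let $N=2^{n/(2t)}$ be the number of values of half a block. If a party has a whole block on her forehead, Cauchy–Schwarz lets the learner replace that block by one random value. We show that if two parties have the two halves of a block on their foreheads, the learner can replace it by values from a set of size $N^{1+o(1)}$, however dependent the halves are.

These replacements can be repeated, using different partitions, until only $N^{k-1+o(1)}$ points remain to be queried. Conversely, if $k-1$ blocks hold codewords of rate nearly $1/2$, then under every partition some party can decode all of them. She can then evaluate an arbitrary function on $N^{k-1-o(1)}$ points.

### 1.4 Related Results and Discussion

For two parties, connections between communication and distribution-free learning appear in [LS09], and related matrix-prediction algorithms in [HKS12]. In degree one, distribution-free subexponential learners are known for compositions of halfspaces, both realizable [APS26] and agnostic [EH26]. Our results concern three or more parties and degree at least two.

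The closest precedent for our lower bound is due to Chattopadhyay et al. [CKK+07]. They used codes to show that functions with bounded NOF complexity under every partition can have large circuit complexity. The idea of letting a party decode her forehead is theirs. We reach the exact exponent by combining it with list decoding from erasures (cf. [Gur03]) and the protocol of [HG91] for polynomials.

Our upper bounds also use several existing ideas:

- repeated Cauchy–Schwarz [BNS92, CHPS12];
- matching a point with a stored representative [BKW03, EH26], and repeated subsampling as in spanner constructions [BS07];
- boosting by clipped additive updates [TTV09, Fel10];
- the reduction from agnostic to realizable sample complexity [HKLM22].

Our query sets have the shape of sparse grids [Smo63].

**What remains open.** The agnostic learner in Theorem 1.1(1) is not time-efficient. We attain the optimal time for all of $\mathrm R\Pi[k,c]$ only in the realizable case. The exponent in Theorem 1.2 is optimal for the protocol class through which we prove it, but we do not claim optimality for classes 1–4 themselves. Finally, our $k$ and $d$ are constants, whereas [Kar24] lets them grow slowly.

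## 2 Extended Technical Overview

Take $k=t=3$. Describe a product set of queries by a triple $(a_1,a_2,a_3)$, meaning that block $j$ takes about $N^{a_j}$ values. The whole cube is $(2,2,2)$. The learner of [Kar24] reconstructs the target from its values on $(2,2,0)$ and its permutations, which costs $N^4$ queries.

We learn the values on $(2,2,0)$ instead of querying them. Put the two halves of block 1 on two foreheads, and block 2 on the third. This reduces $(2,2,0)$ to $(1,2,0)$ and $(2,0,0)$. Exchanging the roles of the blocks reduces $(1,2,0)$ to $(0,2,0)$ and $(1,1,0)$. Every remaining set has size about $N^2=2^{n/3}$.

This recursion needs accurate values on the smaller sets, which arbitrary labels do not permit. Section 5 replaces accuracy by a weaker condition. It builds an approximation whose error is nearly uncorrelated with the predictors constructed from that same approximation.

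## 3 Preliminaries

**Protocols and gates.** In an NOF protocol, party $i$ sees all variables except the $i$th part, her *forehead*, and messages are broadcast. For fixed coins, the indicator of a transcript is a product of $\{0,1\}$-valued functions, one for each party's view.

A degree-$d$ PTF is the sign of a real polynomial of degree $d$. A $\mathsf{SYM}^+$ function of degree $d$ and size $W$ is any Boolean function of the value of a degree-$d$ integer polynomial with coefficients of magnitude at most $W$.

**Notation.** Assume $n$ is large and divisible by $2kt$. Put $b=n/t$, $\Omega=\{0,1\}^b$ and $N=2^{b/2}$. Fix a small constant $\eta>0$. The letter $C\ge1$ denotes constants, possibly different at each occurrence, that depend only on $k,d,t,\eta$.

A function is *bounded* if it takes values in $[-1,1]$. For the distribution in use and a class $\mathcal C$ of $\pm1$-valued functions, write
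$$\langle F,G\rangle=\mathbb E[FG],\qquad \|F\|_{\mathcal C}=\max_{G\in\mathcal C}|\langle F,G\rangle|.$$

**Learning.** With probability $2/3$, a learner must output a $\pm1$-valued $h$ with $\mathbb E[h(x)y]\ge\max_g\mathbb E[g(x)y]-\varepsilon$, where $g$ ranges over the touchstone class. A query at $x$ samples $y$ given $x$. Our time bounds include the time to evaluate $h$ at a point.

We use three standard reductions, each of which changes $\varepsilon$ by a constant factor.

1. The distribution $\mu=\mu_1\times\dots\times\mu_t$ may be assumed known. After $O(N^2/\varepsilon^2)$ examples, the product of the empirical block distributions is within total variation $\varepsilon$ with probability $0.99$. We work on its support.
2. Queries may be assumed to return the values of a fixed bounded function $F$. Store at each queried point the average of $O(\varepsilon^{-2})$ labels. The resulting $F$ has expected $L_1$ distance at most $\varepsilon$ from $\mathbb E[y\mid x]$.
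3. A guarantee in expectation suffices. Repeat $O(1/\varepsilon)$ times and select the best hypothesis on fresh examples.

**Descent.** Given a bounded $F$ and a step size $0<\theta<1$, set
$$H_0=0,\qquad R_i=(F-H_i)/2,\qquad H_{i+1}=\operatorname{clip}_{[-1,1]}(H_i+\theta h_i),$$
where the *directions* $h_i$ are random bounded functions. The output is $H_i$ for an independent uniform $i\in\{0,\dots,\lceil\theta^{-2}\rceil-1\}$.

**Lemma 3.1.** *For this random $i$, we have $\mathbb E\langle R_i,h_i\rangle\le\theta$.*

*Proof.* Clipping does not increase the distance to $F$, so
$$\|F-H_{i+1}\|_2^2\le\|F-H_i\|_2^2-4\theta\langle R_i,h_i\rangle+\theta^2 .$$
Summing over $i$ gives the bound $\theta/2$. The slack allows each iterate to be rounded to $O(\log(1/\theta))$ bits. ∎

## 4 Learning $k$-Party NOF Protocols

### 4.1 Weak Learning Across a Dependent Cut

Fix a block $j$ and write $x=(e,w)$, where $e=x_j$. Let $\alpha(e)$ and $\beta(e)$ be the two halves of $e$. For $\sigma:\Omega\to\Omega$, write $F^\sigma(e,w)=F(\sigma(e),w)$.

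An *anchor* on block $j$ is a tuple $\Gamma=(\chi,\sigma_1,\dots,\sigma_p)$, with $\chi:\Omega\to\{0,1\}$ and $\sigma_i:\Omega\to\Omega$. Its *range* is the union of the images of the $\sigma_i$. Define
$$P_\Gamma F=\chi\prod_{i=1}^pF^{\sigma_i},\qquad \Delta_\Gamma F=F\cdot P_\Gamma F .$$
Thus $P_\Gamma F$ uses $F$ only at points whose $j$th block lies in the range. A *point anchor* has $\chi=1$ and one constant map, whose value is drawn from $\mu_j$.

A class of $\pm1$-valued functions is *$j$-closed* if it is closed under products and under $G\mapsto G^\sigma$ for every $\sigma$.

**Lemma 4.1 (Anchors).** *Let $\mathcal G$ be $j$-closed, $G\in\mathcal G$, $F$ bounded, and $u,v$ arbitrary $\pm1$-valued functions.*

*(a) A point anchor satisfies $\mathbb E\|\Delta_\Gamma F\|_{\mathcal G}\ge\langle F,u(w)G\rangle^2$.*

*(b) From $\mu_j$ alone, in time $N^2\operatorname{poly}(n)$, one can sample an anchor with at most $C$ maps and range of size at most $N^{1+\eta}$ such that*
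$$\mathbb E\|\Delta_\Gamma F\|_{\mathcal G}\ge(\gamma/2)^C,\qquad\text{where }\gamma=\big|\langle F,\;u(\alpha(e),w)\,v(\beta(e),w)\,G\rangle\big|.\tag{1}$$

We call the anchor in (b) a *half anchor*.

*Proof.* For (a), $GG^\sigma$ belongs to $\mathcal G$, and Cauchy–Schwarz gives
$$\mathbb E\langle FF^\sigma,GG^\sigma\rangle=\mathbb E\big[\mathbb E[FG\mid w]^2\big]\ge\langle F,uG\rangle^2.$$

For (b), put $K=\lceil N^{\eta/2}\rceil$ and $D=\lceil N^{\eta/4}\rceil$. We allow $\alpha,\beta$ to be any two maps on $\Omega$, each taking at most $N$ values. By induction on $s$, we show that if $\beta$ takes at most $D^s$ values, then (1) holds with a constant $C_s$, with fewer than $2^{s+1}$ maps, and with range of size $O_s(KN)$. Taking $s=\lceil4/\eta\rceil$ then proves (b).

Call $e$ *heavy* if $\Pr_{\mu_j}[\beta=\beta(e)\mid\alpha=\alpha(e)]\ge1/K$, and *light* otherwise.

*The heavy construction.* The pair $(\alpha,\beta)$ takes at most $KN$ values on heavy points. For each such value, draw a representative from $\mu_j$ conditioned on that value. Let $\sigma$ send each heavy point to its representative, and all light points to one fixed point. Let $\chi=1_{\rm heavy}$. Then
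$$\mathbb E\langle\chi FF^\sigma,GG^\sigma\rangle=\mathbb E\big[1_{\rm heavy}\,\mathbb E[FG\mid\alpha,\beta,w]^2\big]\ge\langle1_{\rm heavy}F,uvG\rangle^2.\tag{2}$$
When $s=0$, every point is heavy, so (2) gives the base case with $C_0=2$.

*The light construction.* Divide the values of $\beta$ into at most $D^{s-1}$ groups of size at most $D$. Give the values in each group distinct colors from $\mathbb Z_D$, and apply an independent uniform cyclic shift to each group.

Fix a value $a$ of $\alpha$ and a color $q$. The quantity
$$\Pr[e\text{ is light and }\beta(e)\text{ has color }q\mid\alpha(e)=a]$$
is a sum of independent random variables in $[0,1/K]$, with mean at most $1/D$. By the Chernoff bound, it exceeds $2/D$ with probability at most $\exp(-K/(3D))$. There are at most $ND$ pairs $(a,q)$. We can therefore sample and check a coloring for which all these quantities are at most $2/D$.

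Choose $q$ uniformly. For each $a$, draw a representative as follows. Each light $e'$ with $\alpha(e')=a$ and $\beta(e')$ of color $q$ is chosen with probability $(D/2)\,\mu_j(e'\mid\alpha=a)$. With the remaining probability, the draw fails.

Let $\sigma(e)$ be the representative of $\alpha(e)$. For all failed draws use one fixed point, of color $q$ if such a point exists. Let $\chi(e)$ indicate that $e$ is light and that the draw for $\alpha(e)$ succeeded.

After averaging over $q$, each light $e'$ is chosen with half its conditional probability. Hence $F'=\chi FF^\sigma$ satisfies
$$\mathbb E\langle F',\,v\,v^\sigma\,GG^\sigma\rangle=\tfrac12\,\mathbb E\big[\mathbb E[1_{\rm light}FvG\mid\alpha,w]^2\big]\ge\tfrac12\langle1_{\rm light}F,uvG\rangle^2.\tag{3}$$
The test function on the left has the form in (1), for the maps $\alpha'=\beta$ and $\beta'=\beta\circ\sigma$. The map $\beta'$ takes at most one value per group, and so at most $D^{s-1}$ values.

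Draw an anchor $\Gamma'$ for $(\alpha',\beta')$ by induction. Then $\Delta_{\Gamma'}F'=\Delta_\Gamma F$ for an anchor $\Gamma$ whose maps are $\sigma$, the maps $\sigma_i'$ of $\Gamma'$, and the compositions $\sigma\circ\sigma_i'$. Its range has at most $N$ points beyond the range of $\Gamma'$.

*Combining the two.* Choose between the constructions by a fair coin. Either the heavy or the light part of the correlation has magnitude at least $\gamma/2$. By (2), (3) and Jensen's inequality,
$$\mathbb E\|\Delta_\Gamma F\|_{\mathcal G}\ge\tfrac12\min\big\{\gamma^2/4,\ (\gamma^2/16)^{C_{s-1}}\big\}\ge(\gamma/2)^{4C_{s-1}+1}.$$
Neither construction refers to $F,u,v$ or $G$. Each level of the induction takes time $|\Omega|\operatorname{poly}(n)$. ∎

For a $t$-product $\nu$, define the *level* of block $j$ to be $0$ if $\nu_j$ is a point mass, $1$ if its support has between $2$ and $N^{1+\eta}$ points, and $2$ otherwise. The *weight* of $\nu$ is the sum of its levels. A distribution of weight $r$ has support of size at most $N^{(1+\eta)r}$.

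A map $\tau$ is *blockwise* if it acts separately on each block. Its image distribution $\tau_*\nu$ is again a $t$-product, and no level increases.

**Lemma 4.2.** *Let $t\ge k$ and let $\nu$ have weight at least $k$. One can sample an operator*
$$\mathcal WR(x)=\chi(x)\prod_\tau R(\tau(x)),$$
*with $\chi$ taking values in $\{0,1\}$ and with at most $C$ blockwise maps $\tau$, each of which strictly decreases the weight of $\nu$. For every $g\in\mathrm R\Pi[k,c]$ and bounded $H$, the residual $R=(g-H)/2$ satisfies*
$$\mathbb E\langle R,\mathcal WR\rangle_\nu\ge\big(2^{-c}\|R\|_1/6\big)^C.$$
*Half anchors are used only on blocks of level $2$, and only when fewer than $k$ blocks have positive level.*

*Proof.* Choose integers $m_j$ between $0$ and the level of block $j$, with $\sum_jm_j=k$. Use only zeros and ones if possible. Designate block $j$ if $m_j=1$, and each of its two halves if $m_j=2$. This gives $k$ disjoint sets $Y_1,\dots,Y_k$, each with at most $b\le n/k$ variables. Extend them to a partition into equal parts.

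The expected output $\tilde g$ of a protocol for this partition satisfies $g\tilde g\ge1/3$. Since $Rg=|R|$ pointwise, $\langle R,\tilde g\rangle\ge\|R\|_1/3$. Fix the best coins, and then the best of at most $2^c$ transcripts. Every $\{0,1\}$-valued function is an average of two $\pm1$-valued functions of the same variables. We obtain $\pm1$-valued functions $u_i$, with $u_i$ not depending on $Y_i$, such that
$$\gamma:=\Big|\Big\langle R,\prod_iu_i\Big\rangle\Big|\ge2^{-c}\|R\|_1/3 .$$

Process the blocks with $m_j>0$ in turn. Use a point anchor if $m_j=1$ and a half anchor if $m_j=2$. In Lemma 4.1, let $\mathcal G$ consist of the products of functions that each omit some $Y_i$ lying in a block still to be processed. This class is $j$-closed, and at the last step it is $\{1\}$.

The result of applying all these operators $\Delta_\Gamma$ has the form $R\cdot h$. By Jensen's inequality, $\mathbb E|\langle R,h\rangle|\ge(\gamma/2)^C$. Each occurrence of $R$ in $h$ is composed with an anchor map in at least one block, and the level of that block drops.

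Finally, draw $z\sim\nu$ and put $\mathcal WR=R(z)h(z)\cdot h$. The additional maps are constant, and $\mathbb E\langle R,\mathcal WR\rangle=\mathbb E[\langle R,h\rangle^2]$. ∎

### 4.2 The Recursive Learner

> **Algorithm 1: Learn$(\nu,\varepsilon)$, with query access to $g$.**
>
> 1. If $\nu$ has weight less than $k$, query its whole support and return the table.
> 2. Otherwise, return the output of descent with $\theta=(2^{-c}\varepsilon)^{C'}$, for a sufficiently large constant $C'$. In round $i$, sample $\mathcal W$ from Lemma 4.2, compute $g_\tau=\text{Learn}(\tau_*\nu,\theta)$ for each of its maps, and use the direction
> $$h_i(x)=\chi(x)\prod_\tau\frac{g_\tau(\tau(x))-H_i(\tau(x))}2 .$$

**Theorem 4.3.** *Let $3\le k\le t$, $\varepsilon\le1/2$ and $g\in\mathrm R\Pi[k,c]$. Algorithm 1 returns a bounded $H$ with $\mathbb E\|g-H\|_1\le\varepsilon$, in time*
$$\operatorname{poly}(n)\,(2^c/\varepsilon)^C\,N^{(1+\eta)(k-1)}.$$

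*Proof.* *Accuracy.* We use induction on the weight. The base case is exact. Otherwise, each $g_\tau\circ\tau$ has expected $L_1(\nu)$ distance at most $\theta$ from $g\circ\tau$. All factors are bounded, so $\mathbb E\|h_i-\mathcal WR_i\|_1\le C\theta$. Lemmas 3.1 and 4.2 give
$$\mathbb E\big[(2^{-c}\|R_i\|_1/6)^C\big]\le(C+1)\theta.$$
Jensen's inequality and the choice of $C'$ give the claim.

*Queries.* The recursion has depth at most $2t$. The total number of calls, intermediate functions and maps is therefore at most $L=(2^c/\varepsilon)^C$. Each leaf queries at most $N^{(1+\eta)(k-1)}$ points. Each anchor takes time $N^2\operatorname{poly}(n)$ to sample, and $2\le k-1$.

*Evaluation.* Evaluate recursively at $x$, storing all intermediate values. A call with at least $k$ blocks of positive level only replaces blocks by constants. It visits $L^{O(1)}$ points, and so evaluates the outputs of its subcalls $L^{O(1)}$ times.

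Now consider a call with fewer than $k$ blocks of positive level. Every half anchor in it or its descendants acts on one of those blocks. All points visited by this call and its descendants lie in one product set. At most $k-1$ of its factors have size $O(LN^{1+\eta})$, and the others have size $O(L)$. Since the depth is constant, the time bound follows. ∎

*Proof of Theorem 1.1(1) and (2).* The function $\operatorname{sgn}H$ differs from $g$ with probability at most $\|g-H\|_1$. Since $c=o(n)$ and $\eta$ is arbitrary, part (2) follows.

For part (1), let $Q$ bound the number of queries. Sample the algorithm's coins, and run it on all $2^Q$ possible answer sequences. One sequence agrees with a fixed optimal $g\in\mathrm R\Pi[k,c]$. With probability $0.9$, the resulting list therefore contains a hypothesis within distance $10\varepsilon$ of $g$. Then $O(Q/\varepsilon^2)$ fresh examples suffice to select a nearly best member of the list. Rescale $\varepsilon$. ∎

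## 5 Agnostic Learning of Circuits with Threshold and $\mathsf{SYM}^+$ Gates

We may assume $2\le d\le2t$. Let $\mathcal C_d$ be the class of products of $\pm1$-valued functions, each depending on at most $d$ of the $2t$ half-blocks.

A *program* $\mathcal A$ builds a bounded function $\mathcal AF$ from its input $F$. Each step is a pointwise operation, a multiplication by an anchor's $\chi$, or a composition with an anchor map. In the recursive evaluation of $\mathcal AF(x)$, an anchor map *moves* a block of the current point. The recursion ends in *reads* of the input.

A *weak learner* for a class $\mathcal C$ supplies, for each $0<\xi\le1/2$, a random program with at most $\xi^{-C}$ steps such that
$$\mathbb E\langle F,\mathcal AF\rangle\ge(\|F\|_{\mathcal C}/2)^C-\xi\qquad\text{for every bounded }F.$$
Each use of a learner has fresh randomness.

For the complete program that we eventually build, let $T_j^0$ be the set of values of its point anchors on block $j$. Let $T_j^1\supseteq T_j^0$ be the union of the ranges of all its anchors on that block. A value of block $j$ has *cost* $0$ if it lies in $T_j^0$, cost $1$ if it lies in $T_j^1\setminus T_j^0$, and cost $2$ otherwise. Substituting a random sample for a block counts as a point anchor. We aim to read only points of total cost at most $d$.

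### 5.1 Weak Learning

**Lemma 5.1.** *Let $\mathcal A,\mathcal B$ be weak learners for $\mathcal C,\mathcal D$, let $P$ be a random operator on bounded functions, and let $0<\delta\le1/2$. Run descent on $F$ with $\theta=\xi=\delta^{C'}$, for a sufficiently large constant $C'$, and with directions*
$$h_i=\tfrac12\big(\mathcal AR_i+PH_i\cdot\mathcal B(R_i\cdot PH_i)\big),$$
*drawing $P$ afresh in each round. The output $H$, its residual $R=(F-H)/2$, and a fresh $P$ satisfy*
$$\mathbb E\|R\|_{\mathcal C}\le\delta,\qquad\mathbb E\|R\cdot PH\|_{\mathcal D}\le\delta.$$

*Proof.* Lemma 3.1 and the guarantees of the two learners give
$$\mathbb E\big[(\|R\|_{\mathcal C}/2)^C\big]+\mathbb E\big[(\|R\cdot PH\|_{\mathcal D}/2)^C\big]\le2\theta+2\xi.$$
Both terms are nonnegative. Apply Jensen's inequality to each. ∎

**Lemma 5.2 (Extension).** *Let $\mathcal A,\mathcal B$ be weak learners for $\mathcal C,\mathcal D$. Let $\Gamma$ be a random anchor on block $j$ such that*
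$$\mathbb E\|\Delta_\Gamma F\|_{\mathcal D}\ge(\|F\|_{\mathcal C}/2)^C\qquad\text{for every bounded }F.$$
*Then there is a weak learner $\operatorname{Ext}(\Gamma,\mathcal A,\mathcal B)$ for $\mathcal C$ in which every read is made either by a copy of $\mathcal B$, or by a copy of $\mathcal A$ entered after block $j$ has been moved. It uses only copies of $\Gamma$ and the anchors of $\mathcal A$ and $\mathcal B$.*

*Proof.* Take $H$ from Lemma 5.1 with $P=P_\Gamma$, and output
$$P_\Gamma H\cdot\mathcal B(F\cdot P_\Gamma H).$$
Put $\gamma=\|F\|_{\mathcal C}$. Since $F=H+2R$, we have $\mathbb E\|H\|_{\mathcal C}\ge\gamma-2\delta$, and hence
$$\mathbb E\|F\cdot P_\Gamma H\|_{\mathcal D}\ge\mathbb E\|\Delta_\Gamma H\|_{\mathcal D}-2\delta\ge(\gamma/2)^C-O(\delta).$$
By the guarantee of $\mathcal B$ and Jensen's inequality, the output has expected correlation at least $(\gamma/2)^{C^2+C}-O(\delta)$ with $F$. The program has $\operatorname{poly}(1/\delta)$ steps.

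The function $F$ enters only through the inputs to copies of $\mathcal A$ and $\mathcal B$, at the points those copies read. Every copy of $\mathcal A$ lies inside $H$, and the output reaches $H$ only through $P_\Gamma$. ∎

Let $\mathcal C(j,r)$ consist of products of $\pm1$-valued functions, each depending on the blocks before $j$ and on at most $r$ halves of blocks $j,\dots,t$. Thus $\mathcal C(1,d)=\mathcal C_d$.

**Lemma 5.3.** *The class $\mathcal C(j,r)$ has a weak learner $\mathcal L(j,r)$ that never moves the blocks before $j$, and whose reads have total cost at most $r$ on blocks $j,\dots,t$. It works for any joint distribution of the earlier blocks that is independent of blocks $j,\dots,t$.*

*Proof.* If $r=0$ or $j=t+1$, output $F(x_{<j},z_{\ge j})$ for a random sample $z$. Its expected correlation with $F$ is $\mathbb E\big[\mathbb E[F\mid x_{<j}]^2\big]\ge\|F\|_{\mathcal C(j,r)}^2$.

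Otherwise, use downward induction on $j$. A member of $\mathcal C(j,r)$ is a function omitting block $j$, times a member of the $j$-closed class $\mathcal C(j+1,r-1)$. Also $\mathcal C(j,r)\subseteq\mathcal C(j+1,r)$. By Lemmas 4.1(a) and 5.2,
$$\mathcal L'=\operatorname{Ext}\big(\text{point anchor on }j,\ \mathcal L(j+1,r),\ \mathcal L(j+1,r-1)\big)$$
is a weak learner for $\mathcal C(j,r)$. It moves block $j$ only by point anchors. The costs of any of its reads, on block $j$ and on the later blocks respectively, are therefore at most $(0,r)$ or at most $(2,r-1)$.

A member of $\mathcal C(j,r)$ also has the form $u(\alpha(e),w)v(\beta(e),w)G$, where $G$ collects the factors that use both halves of block $j$. If $r\ge2$, then $G\in\mathcal C(j+1,r-2)$, and we put $\mathcal B=\mathcal L(j+1,r-2)$. If $r=1$, then $G=1\in\mathcal C(j,0)$, and we put $\mathcal B=\mathcal L(j,0)$. Both classes are $j$-closed. By Lemmas 4.1(b) and 5.2, we may take
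$$\mathcal L(j,r)=\operatorname{Ext}\big(\text{half anchor on }j,\ \mathcal L',\ \mathcal B\big).$$

Reads made by $\mathcal B$ cost at most $r$. Whenever $\mathcal L'$ is entered, block $j$ lies in $T_j^1$, and further moves keep it there. Reads made by $\mathcal L'$ thus cost at most $(0,r)$ or $(1,r-1)$. No step uses independence among the earlier blocks. ∎

Lemma 5.3 gives the desired number of queries, but evaluating its hypothesis may visit about $N^t$ points. When $t>d$, we avoid this by treating $d$ blocks at a time.

**Lemma 5.4.** *The class $\mathcal C_d$ has a weak learner whose reads cost at most $d$. Moreover, immediately after any half anchor is applied, all but at most $d$ blocks of the current point have cost $0$.*

*Proof.* If $t\le d$, use $\mathcal L(1,d)$. Suppose $t>d$.

For a set $I$ of $d$ blocks, order the blocks so that $I$ comes last, and put $\mathcal L_I=\mathcal L(t-d+1,d)$. This is a weak learner for a class containing $\mathcal C_d$. It moves only blocks in $I$, and its reads cost at most $d$ on $I$.

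For a family $\mathcal J$ of $d$-sets of blocks, let $\mathcal C_{\mathcal J}\subseteq\mathcal C_d$ consist of the signed products in which each factor's halves lie within some member of $\mathcal J$. Fix $I\in\mathcal J$. We construct a bounded $h_I$ with
$$\mathbb E\|F\cdot h_I\|_{\mathcal C_{\mathcal J\setminus\{I\}}}\ge\|F\|_{\mathcal C_{\mathcal J}}^2-7\delta.\tag{4}$$

Write $x=(y,z)$ with $y=x_I$. Draw $M=\lceil\delta^{-2}\rceil$ independent samples $z_1,\dots,z_M$. Let $\mu'$ be the product of $\mu_I$ with their empirical distribution. Apply Lemma 5.1 under $\mu'$, with $\mathcal C=\mathcal D=\mathcal C_d$ and $\mathcal A=\mathcal B=\mathcal L_I$. Take $PH(y,z)=H(y,z')$, where $z'$ is uniform among the samples. Output $h_I=PH$.

Let $\gamma=\|F\|_{\mathcal C_{\mathcal J}}=\langle F,u(y)G\rangle$, where $uG\in\mathcal C_d$ and $G\in\mathcal C_{\mathcal J\setminus\{I\}}$. Then $G\cdot PG$ also belongs to $\mathcal C_{\mathcal J\setminus\{I\}}$. Define
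$$A(y)=\mathbb E_z[FG],\qquad A'(y)=\frac1M\sum_l(FG)(y,z_l),\qquad B(y)=\frac1M\sum_l(HG)(y,z_l).$$
Testing against $G\cdot PG$ shows that the left side of (4) is at least $\mathbb E[AB]$. We have three estimates.

- The variance of a sample mean gives $\mathbb E|A-A'|\le\delta$. Since $|B|\le1$, we get $\mathbb E[AB]\ge\mathbb E[A'B]-\delta$.
- By Lemma 5.1, $\mathbb E[(A'-B)B]=2\,\mathbb E\langle R\cdot PH,G\cdot PG\rangle_{\mu'}\ge-2\delta$.
- By the same lemma, $\mathbb E[uB]=\gamma-2\,\mathbb E\langle R,uG\rangle_{\mu'}\ge\gamma-2\delta$. Hence $\mathbb E[B^2]\ge\gamma^2-4\delta$.

Together they prove (4).

Start with the family of all $d$-sets and remove them one at a time, replacing $F$ by $Fh_I$ at each step. By Jensen's inequality, $h=\prod_Ih_I$ satisfies $\mathbb E|\langle F,h\rangle|\ge\|F\|_{\mathcal C_d}^C-O(\delta)$. For a fresh $x^*\sim\mu$, output $F(x^*)h(x^*)\cdot h$. Its expected correlation with $F$ is $\mathbb E[\langle F,h\rangle^2]$, so this is a weak learner.

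Inside the subprogram for $h_I$, the blocks outside $I$ always hold one of the samples $z_l$, and so have cost $0$. The point $x^*$ also has cost $0$. Both claims about costs follow. ∎

### 5.2 Strong Learning

Let $\Sigma[d,c]$ be the class of functions with a public-coin broadcast protocol of cost $c\ge1$ and error $1/3$ in the following model. There is one party for each set of $d$ half-blocks, and she sees only those halves.

**Theorem 5.5.** *For $d\ge2$ and $\varepsilon\le1/2$, the class $\Sigma[d,c]$ has an AMQ-learner over $t$-products with running time $\operatorname{poly}(n)\,\varepsilon^{-Cc}N^{(1+\eta)d}$.*

*Proof.* Let $g\in\Sigma[d,c]$. Reduce its protocol's error to $\varepsilon$, at cost $c'=O(c\log(1/\varepsilon))$. Expanding over transcripts as in Lemma 4.2 gives, for every bounded $R$,
$$|\langle R,g\rangle|\le2^{c'}\|R\|_{\mathcal C_d}+2\varepsilon.\tag{5}$$

We boost as in [Fel10]. Let $\mathcal A$ be the learner of Lemma 5.4, and put $S_i=\operatorname{sgn}H_i\in\{-1,1\}$. Run descent with $\theta=\xi=(2^{-c'}\varepsilon)^{C'}$ and directions
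$$h_i=\tfrac12\big(\mathcal AR_i+R_i(z)S_i(z)\cdot S_i\big),\qquad z\sim\mu\text{ fresh in each round}.$$
Lemma 3.1 gives
$$\mathbb E\big[(\|R\|_{\mathcal C_d}/2)^C\big]+\mathbb E\big[\langle R,S\rangle^2\big]\le4\theta.$$
For large $C'$, this and (5) bound both $\mathbb E|\langle R,g\rangle|$ and $\mathbb E|\langle R,S\rangle|$ by $O(\varepsilon)$. Since $\langle H,S\rangle=\|H\|_1\ge\langle H,g\rangle$,
$$\langle F,S\rangle\ge\langle F,g\rangle-2\langle R,g\rangle+2\langle R,S\rangle.$$
Thus $S$ is the required hypothesis, after rescaling $\varepsilon$.

The complete program has $L=\varepsilon^{-Cc}$ steps and is sampled without looking at $F$. We have $|T_j^0|\le O(L)$ and $|T_j^1|\le O(LN^{1+\eta})$. There are therefore at most $L^{O(1)}N^{(1+\eta)d}$ points of cost at most $d$. The learner queries all of them, which supplies every read.

During an evaluation at $x$, Lemma 5.4 ensures that every visited point has at most $d$ blocks outside $T_j^0\cup\{x_j\}$. Those blocks lie in $T_j^1$. Storing intermediate values gives the same bound on evaluation time. ∎

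*Proof of Theorem 1.2.* It suffices to place classes 1–4 in $\Sigma[d,o(n)]$. The parties evaluate the gates in order, or the nodes along the path through the tree, making each value public. The polynomial at the next gate then has degree at most $d$ in the input variables. Assign each monomial to a party who sees it, as in [HG91].

For a $\mathsf{SYM}^+$ gate of size $W$, the parties announce their partial sums, using $O(\log(Wn))$ bits.

A constant-degree PTF has integer coefficients of $\operatorname{poly}(n)$ bits [Mur71]. A constant number of parties, each holding a $B$-bit integer, can decide the sign of their sum with error $1/3$ using $O(\log^2B)$ bits [Nis93]. With repetition, a PTF gate therefore costs $O(\log^3n)$ bits at error $1/(3n)$.

The total cost is $o(n)$ for all four classes. Apply Theorem 5.5 with $\eta$ arbitrarily small. ∎

## 6 Lower Bounds, Compression and Exact Learning

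### 6.1 Codes with Cheap Membership Tests

**Lemma 6.1.** *Fix $\rho,\eta>0$ with $\rho+\eta<1$. There is a constant $\ell$ such that, for all large $b$, some $S\subseteq\{0,1\}^b$ has the following properties.*

1. *$|S|\ge2^{(1-\rho-\eta)b}$.*
2. *Every subcube of dimension at most $\rho b$ contains at most $\ell$ points of $S$.*
3. *$S$ is the zero set of a quadratic polynomial with integer coefficients of magnitude $\operatorname{poly}(b)$.*

*Proof.* Put $B=b^{\lceil4/\eta\rceil}$ and $s=\lceil5/\eta\rceil$. Let $r$ be least with $B^r\ge2^{(\rho+\eta/2)b}$. Choose a uniform matrix $A\in\{0,\dots,B-1\}^{r\times b}$.

If $x^0,\dots,x^s$ are affinely independent over $\mathbb R$, then $\Pr[Ax^0=\dots=Ax^s]\le B^{-rs}$. Indeed, in each row, $s$ suitably chosen entries are determined by the others.

This event depends only on the differences $x^i-x^0$. For tuples in a subcube of dimension at most $\rho b$, there are at most $2^b\,2^{\rho b(s+1)}$ choices of differences. The union bound is at most $2^{b(1+\rho-s\eta/2)}<1$. Fix $A$ for which none of these events occurs.

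Every fiber of $x\mapsto Ax$ now meets each such subcube in a set of affine dimension less than $s$. Such a set has at most $\ell=2^s$ Boolean points, because it projects injectively onto at most $s$ coordinates.

For large $b$, the map takes at most
$$(Bb)^r\le(B^r)^{1+\eta/4}\le2^{(\rho+\eta)b}$$
values. Let $S=\{x:Ax=v\}$ be a largest fiber. It is the zero set of $\|Ax-v\|_2^2$. ∎

Two protocols follow from the lemma.

- *Membership.* With at least three parties, every quadratic monomial is visible to someone. By announcing partial sums, the parties decide membership in $S$ with $O(\log n)$ bits, under any partition.
- *Decoding.* A party who misses at most $\rho b$ bits of a word in $S$ has at most $\ell$ candidates. She repeatedly names a coordinate on which two remaining candidates differ, and another party announces its value. She learns the word with $O(\log n)$ bits of communication.

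### 6.2 The Lower Bound over $t$-Products

*Proof of Theorem 1.1(3).* Take $S$ from Lemma 6.1 with $\rho=1/2$. For any $\phi:S^{k-1}\to\{-1,1\}$, define
$$g_\phi(x)=\begin{cases}\phi(x_1,\dots,x_{k-1})&\text{if }x_1,\dots,x_{k-1}\in S,\\-1&\text{otherwise.}\end{cases}$$

Fix any partition among $k$ parties. For each block, at most one party has more than half of it on her forehead. Hence some party sees at least half of *each* of the first $k-1$ blocks. The parties test whether these blocks lie in $S$. If they do, this party decodes them and announces the value of $\phi$. Thus $g_\phi\in\Pi[k,O_\eta(\log n)]\subseteq\Pi[k,c]$.

Let the first $k-1$ blocks be independent and uniform on $S$, and the others uniform on $\Omega$. Choose $\phi$ uniformly. Each example or query reveals at most one value of $\phi$. A learner that sees at most $|S|^{k-1}/100$ labels therefore has expected correlation at most $1/100$ with $g_\phi$.

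By Markov's inequality, it reaches correlation $2/3$ with probability at most $1.01/(5/3)<2/3$. Finally, $|S|^{k-1}\ge2^{(k-1)(1/2-\eta)n/t}$, and $\eta$ is arbitrary. ∎

The same functions lie in $\Sigma[k-1,O_\eta(\log n)]$, since the party who sees the left halves of the first $k-1$ blocks can decode. The exponent in Theorem 5.5 is therefore optimal for $t\ge d$ and $\omega(\log n)\le c\le o(n)$.

### 6.3 Compression, Exact Learning and Distribution-Independent Learning

*Proof of Theorem 1.3.* Apply Lemma 6.1 with $b=n$ and $\rho=1/k$. Every party misses only $n/k$ bits, so any of them can decode. Every function equal to $-1$ outside $S$ therefore lies in $\Pi[k,O_\eta(\log n)]$. The VC dimension is thus at least $2^{n-n/k-o(n)}$. Counting circuits gives the same lower bound on the circuit complexity of some member.

For exact learning, label $S$ uniformly at random. Answer each equivalence query with the first counterexample in a fixed order. Each query reveals at most two new labels in expectation, so $\Omega(|S|)$ queries are necessary, even for a randomized learner.

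For the upper bounds, fix one partition. A protocol is a tree with $O(2^c)$ nodes, each labeled by a party and a function of $n-n/k$ bits. This gives both a description and a circuit of size $2^{n-n/k+o(n)}$. The description length bounds the VC dimension. It also bounds the number of equivalence queries made by the halving algorithm. ∎
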